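# Multiphase sampling experiments for self-selected samples: minimax rates and a sharp retention threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-selected sample is biased when participation depends on an unobserved trait related to the study variable. We ask how accurately the population mean can be recovered by recontacting only the units that responded. Each unit has a latent response propensity in an interval $[a,b]$, related to the study variable in an arbitrary way. For a general class of rules for dropping units from the follow-up, we show that the minimax mean squared error is $n^{-\gamma+o(1)}$, where $\gamma$ is a Brownian hitting probability determined by the rule. Nested multiphase sampling never attains the parametric rate, and its exponent tends to $(4/\pi)\arctan\sqrt a$ as $b\to1$. If a unit is dropped after $r$ consecutive refusals, the parametric rate is attainable if and only if $a\ge 4r/(r+1)^2$. Recontacting each respondent until the next interview, and weighting by the number of refusals, is asymptotically minimax, including the constant, among all adaptive designs with the same interview burden. One further contact preserves the parametric rate when every wave has its own unknown intercept.

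## 1. Introduction

When few of the units selected for a survey agree to take part, those who do may differ from the rest in ways that no frame variable records. Leverage-saliency theory [Groves, Singer and Corning (2000)] attributes participation to traits such as interest in the topic, and these traits are usually related to the answers. Weighting on demographic variables cannot then be expected to remove the bias.

Repeated contacts are a natural source of further information. Politz and Simmons (1949) weighted respondents by their reported availability on other days. Alho (1990), Kim and Im (2014) and Miao, Li and Sun (2021) used callbacks to nonrespondents, assuming that the effect of the outcome on response is stable across calls. Potthoff, Manton and Woodbury (1993) and Peress (2010) used parametric models for a latent propensity. Greenshtein and Itskov (2013) left the propensity distribution unspecified and estimated it from a bounded number of calls or panel waves. In such mixtures the mean is generally not identified [Greenshtein and Ritov (2021)]. Lee and Kennedy (2026) obtained minimax rates for smooth binomial mixing densities with given numbers of trials.

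Chen and Kim (2014) proposed a different experiment: contact the *respondents* again, and learn about the first selection from the second. They began with a logistic model in a latent interest variable, with a separate intercept for each phase. To estimate it from two phases, they replaced the latent variable by the reported outcome. They left the multiphase experiment for future study. The underlying question is whether respondents alone can correct for selection on a trait for which no surrogate is available, and how they must be followed for this to work.

In this paper we answer that question with no model relating the trait to the outcome. The answer depends on the *retention rule*, which decides when a unit stops being contacted. Theorem 3.1 gives the minimax exponent for every rule that ends the follow-up at a geometric rate and forgives old refusals. Section 4 evaluates the result for common rules, and Section 5 finds the best design.

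Two further lines of work are closely related. Haldane (1945), Girshick, Mosteller and Savage (1946), DeGroot (1959) and Gupta (1967) studied unbiased estimation under sequential binomial sampling. Sinha and Bose (1985) characterized the plans under which $1/p$ has an unbiased estimator on $(0,1)$. We need bounded variance on a subinterval, which is a different requirement (Remark 4.1), and we need the best rate when it cannot be had. Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduced minimax rates for linear functionals to a modulus of continuity, and the latter evaluated several such moduli by complex analysis. Our lower bound uses their duality idea. To our knowledge, the dependence of the rate on the retention rule has not been determined before.

## 2. Basic setup

Fix $0<a<b<1$ and let $I=[a,b]$. The $n$ sampled units are independent and identically distributed. Each has a study variable $Y\in[0,1]$ and an unobserved propensity $P\in I$, with an arbitrary joint distribution. The parameter of interest is $\theta=E(Y)$.

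Let $\delta_0$ indicate response in the first phase, and let $\delta_t$ indicate whether the unit would respond to a $t$th recontact. We call $\delta_t=0$ a refusal. Given $(Y,P)$, the indicators are independent, with

$$
\operatorname{pr}(\delta_0=1\mid Y,P)=\pi_c(P)=\frac{P}{P+c(1-P)},\qquad \operatorname{pr}(\delta_t=1\mid Y,P)=P\quad(t\ge1). \tag{2.1}
$$

Here $c\in(0,\bar c]$ is unknown and $\bar c\ge1$ is fixed. Thus the log odds of response in the first phase and in later phases differ by an unknown constant. Such a shift is needed in practice: the two response rates in the Iowa Caucus Survey analyzed by Chen and Kim (2014) were about 16 and 75 percent. Model (2.1) is their latent-variable model with the linear predictor replaced by an arbitrary bounded function of observed and unobserved traits.

If $\delta_0=0$, nothing else is observed. If $\delta_0=1$, we observe $Y$ and the *record* $(\delta_1,\dots,\delta_\tau)$ of $\tau$ recontacts. A *retention rule* is a function $\rho$ from finite binary words to $[0,1]$ that does not increase when a word is extended. It determines $\tau$, using independent randomization if necessary, through

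$$
\operatorname{pr}(\tau>t\mid Y,P,\delta_1,\delta_2,\dots)=\rho(\delta_1\cdots\delta_t).
$$

We write $\operatorname{pr}_p$ and $E_p$ for the law of the record given $P=p$. Statistics $g$ of the record carry the complete norm $\|g\|=\sup_{p\in I}(E_p|g|^2)^{1/2}$. For a given rule, the minimax risk is

$$
R_n=\inf_{\hat\theta}\sup E(\hat\theta-\theta)^2,
$$

where the supremum is over $c$ and all laws of $(Y,P)$. Throughout, $C$ denotes a constant that does not depend on $n$ or on these unknowns. We always have $R_n\ge 1/(Cn)$, since this holds with complete data.

We now describe the estimator. Because $1-\pi_c(p)=c\,\pi_c(p)(1-p)/p$, the mean of the nonrespondents is

$$
\mu=E(Y\mid\delta_0=0)=\frac{S_y}{S},\qquad S_y=E\Big(\delta_0Y\frac{1-P}{P}\Big),\quad S=E\Big(\delta_0\frac{1-P}{P}\Big).
$$

The unknown $c$ cancels. Given a real statistic $W$ of the record, put $\hat S_y=n^{-1}\sum_i\delta_{0i}W_iY_i$ and $\hat S=n^{-1}\sum_i\delta_{0i}W_i$. Let $\hat\mu$ be $\hat S_y/\hat S$ truncated to $[0,1]$, with $\hat\mu=0$ if $\hat S\le0$, and define

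$$
\hat\theta=\frac1n\sum_{i=1}^n\{\delta_{0i}Y_i+(1-\delta_{0i})\hat\mu\}. \tag{2.2}
$$

We call $W$ an *exact weight* if $\|W\|<\infty$ and $E_pW=(1-p)/p$ for all $p\in I$.

**Lemma 2.1.** *If $|E_pW-(1-p)/p|\le\varepsilon$ on $I$, then $E(\hat\theta-\theta)^2\le C\{\varepsilon^2+(1+\|W\|^2)/n\}$. If $W$ is exact, then $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N(0,\operatorname{var}\psi)$, where*

$$
\psi=\delta_0(1+cW)(Y-\mu)+\mu-\theta .
$$

*Proof.* We have $S\ge\pi_{\bar c}(a)(1-b)/b$. Treating $\hat S\ge S/2$ and $\hat S<S/2$ separately gives

$$
|\hat\mu-\mu|\le(2/S)\big(|\hat S_y-S_y|+|\hat S-S|\big). \tag{2.3}
$$

Both $\hat S_y$ and $\hat S$ have bias at most $\varepsilon$ and variance at most $\|W\|^2/n$, which proves the first claim. Whenever $\hat\mu\hat S=\hat S_y$,

$$
\hat\theta-\theta=\frac1n\sum_i\psi_i+(\hat\mu-\mu)\,\frac1n\sum_i(1-\delta_{0i}-c\,\delta_{0i}W_i). \tag{2.4}
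$$

For an exact weight this event has probability tending to one. (If $\mu\in\{0,1\}$, then $Y$ is constant.) The summands in both sums have mean zero, so the second term is $O_p(n^{-1})$. ∎

The variance is estimated consistently by substituting $\hat\mu$, $\hat\theta$ and $\hat c=\sum_i(1-\delta_{0i})/\sum_i\delta_{0i}W_i$ into $n^{-1}\sum_i\psi_i^2$.

## 3. Main results

### 3.1. The exponent of a retention rule

We consider rules that satisfy two conditions. Here $1^\ell$ denotes a run of $\ell$ responses.

**(C1)** There is $\eta<1$ such that $\operatorname{pr}_p(\tau>t)\le C\eta^t$ for all $p\in I$ and all $t$.

**(C2)** $\rho(\emptyset)>0$, and there are $\ell\ge1$ and $\kappa>0$ such that $\rho(w1^\ell w')\ge\kappa\rho(w)\rho(w')$ for all words $w,w'$.

Condition (C2) says that a run of responses restores a unit's standing, up to a constant factor. Both conditions hold for the rules that drop a unit at its first refusal, after $r$ consecutive refusals, or after $r$ refusals within a window of fixed length. They continue to hold if the retained units are subsampled at a fixed rate in each wave.

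A word has *type* $(s,f)$ if it contains $s$ ones and $f$ zeros. Define

$$
N(s,f)=\sum_{w\text{ of type }(s,f)}\rho(w),\qquad m(s,f)=\max_{p\in I}p^s(1-p)^f,
$$

and, for $u,v>0$,

$$
L(u,v)=\limsup_{t\to\infty}\ \max_{s+f=t}\Big\{\frac{N(s,f)\,u^sv^f}{m(s,f)}\Big\}^{1/t}.
$$

Extend $L$ to $u=0$ or $v=0$ by taking monotone limits. For complex $z$, put

$$
\Lambda(z)=L(|z|^2,|1-z|^2),\qquad \Lambda_*=\max_{0\le x\le a}\Lambda(x). \tag{3.1}
$$

Let $B_t$ be a Brownian motion in the complex plane started at $0$. Let $T_I$ be its hitting time of the segment $I$, and let $T_\lambda=\inf\{t\ge0:\Lambda(B_t)\ge\lambda\}$. Define

$$
\gamma(\lambda)=\operatorname{pr}(T_\lambda<T_I),\qquad \gamma=\gamma(1). \tag{3.2}
$$

**Theorem 3.1.** *For every retention rule satisfying* (C1) *and* (C2),

$$
R_n=n^{-\gamma+o(1)},
$$

*and this rate is attained by an estimator of the form* (2.2). *If $\Lambda_*<1$, then $0<\gamma<1$. If $\Lambda_*\ge1$, then $\gamma=1$. If $\Lambda_*>1$, then an exact weight exists and $R_n\asymp n^{-1}$.*

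The idea is that the mean of a weight with bounded variance extends holomorphically from $I$ to $\{\Lambda<1\}$, whereas the target $(1-p)/p$ has a pole at $0$. The rate is decided by how well this set connects $I$ to the pole. We first record its geometry.

**Lemma 3.1.** (a) *The function $\Lambda$ is continuous, tends to infinity as $|z|\to\infty$, and is at most $\eta$ on $I$. On each vertical line it is strictly increasing in $|\operatorname{Im}z|$.*

(b) *$\gamma(\lambda)\to\gamma$ as $\lambda\to1$.*

(c) *$\gamma>0$, and $\gamma=1$ if and only if $\Lambda_*\ge1$.*

*Proof.* By (C2) and the monotonicity of $\rho$, we have $\rho(1^t)\ge\kappa_1^{t+1}$ for some $\kappa_1>0$. Also $N(s,f)\le\binom{s+f}{s}$ and $m(s,f)\ge a^s(1-a)^f$. Hence

$$
\kappa_1u\le L(u,v)\le u/a+v/(1-a).
$$

The function $L$ is nondecreasing in each argument and homogeneous of degree one. It is therefore continuous, and it increases strictly when both arguments increase. For $p\in I$ and $s+f=t$,

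$$
N(s,f)p^{2s}(1-p)^{2f}/m(s,f)\le N(s,f)p^s(1-p)^f\le\operatorname{pr}_p(\tau>t).
$$

This proves (a).

By continuity, $T_\lambda\uparrow T_1$ as $\lambda\uparrow1$. By (a), an open vertical ray issuing from $B_{T_1}$ lies in $\{\Lambda>1\}$. Planar Brownian motion immediately hits any open ray issuing from its starting point. The strong Markov property therefore gives $T_\lambda\downarrow T_1$ almost surely as $\lambda\downarrow1$. Since $T_1\ne T_I$, (b) follows.

The motion can leave the bounded set $\{\Lambda<1\}$ without meeting $I$, so $\gamma>0$. If $\Lambda(x)\ge1$ for some $x\in[0,a]$, then $x<a$ and the vertical line through $x$ lies in $\{\Lambda\ge1\}$, so $\gamma=1$. Otherwise $\{\Lambda<1\}$ contains a neighborhood of $[0,b]$, within which the motion reaches $I$ with positive probability. ∎

### 3.2. Construction of the weights

**Lemma 3.2.** *Let $D$ be an open set containing $K=\{\Lambda\le1\}$. There is a constant $C_D$ such that, for every bounded holomorphic function $h$ on $D$, some real statistic $W$ satisfies $E_pW=\operatorname{Re}h(p)$ on $I$ and $\|W\|\le C_D\sup_D|h|$.*

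*Proof.* We combine path counting [Girshick, Mosteller and Savage (1946)] with the classical expansion of the Cauchy kernel in powers of a polynomial [Walsh (1935)]. When $N(s,f)>0$, let

$$
X_{s,f}=\mathbf 1\{\tau>s+f,\ \delta_1+\dots+\delta_{s+f}=s\}/N(s,f).
$$

Then $E_pX_{s,f}=p^s(1-p)^f$ and $\|X_{s,f}\|^2=m(s,f)/N(s,f)$.

Fix $\zeta_0\notin K\cup\{0,1\}$. Since $\Lambda(\zeta_0)>1$, we can choose $(s,f)$ so that $U(z)=z^{s+\ell}(1-z)^f$ satisfies

$$
\kappa N(s,f)\,|U(\zeta)|^2>4\,m(s,f)
$$

for all $\zeta$ near $\zeta_0$. Apply (C2) to the words $w_11^\ell\cdots w_k1^\ell1^j$, where each $w_i$ has type $(s,f)$. This gives

$$
N(k(s+\ell)+j,\,kf)\ge\rho(1^j)\{\kappa N(s,f)\}^k .
$$

Also $m(k(s+\ell)+j,kf)\le m(s,f)^k$. Hence $Z_{k,j}=X_{k(s+\ell)+j,\,kf}$ satisfies

$$
E_pZ_{k,j}=p^jU(p)^k,\qquad \|Z_{k,j}\|\le\rho(1^j)^{-1/2}\,(|U(\zeta)|/2)^k .
$$

In particular, $|U(p)|\le|U(\zeta)|/2$ on $I$. Write $\{U(\zeta)-U(p)\}/(\zeta-p)=\sum_je_j(\zeta)p^j$, a finite sum with polynomial coefficients, and set

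$$
g_\zeta=\sum_j\sum_{k\ge0}e_j(\zeta)\,U(\zeta)^{-k-1}Z_{k,j}. \tag{3.3}
$$

The series converges in norm, uniformly for $\zeta$ near $\zeta_0$. Summing the geometric series gives $E_pg_\zeta=1/(\zeta-p)$ on $I$.

Choose a polygonal cycle $\Gamma$ in $D\setminus K$ with winding number one about every point of $K$ and zero about every point outside $D$. After a small translation it avoids $0$ and $1$. By compactness, (3.3) provides a bounded, piecewise continuous family $(g_\zeta)_{\zeta\in\Gamma}$. By Cauchy's formula, the real part of $(2\pi i)^{-1}\int_\Gamma h(\zeta)g_\zeta\,d\zeta$ has the required properties. ∎

*Proof of the upper bounds in Theorem 3.1.* Suppose first that $\Lambda_*>1$, and choose $x_0\in(0,a)$ with $\Lambda(x_0)>1$. The vertical line through $x_0$ does not meet $K$. Let $h(z)=(1-z)/z$ to the right of this line and $h=0$ to the left. Lemma 3.2 gives an exact weight, and Lemma 2.1 gives $R_n\le C/n$.

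Now suppose that $\Lambda_*\le1$, and fix $\lambda>1$. Let $D_0$ be the component of $D=\{\Lambda<\lambda\}$ that contains $[0,b]$. Every point outside $D$ is joined to infinity by a vertical ray outside $D$, so the bounded domain $D_0$ is simply connected. Let $\varphi_x$ map $D_0$ conformally onto the unit disk with $\varphi_x(x)=0$. The Green function of $D_0$ is $G(z,x)=-\log|\varphi_x(z)|$.

Let $\omega(z)$ be the probability that Brownian motion from $z$ hits $I$ before leaving $D_0$. Then $\omega(0)=1-\gamma(\lambda)$ and $\omega=1$ on $I$. The function $\omega$ is superharmonic in $D_0$, harmonic off $I$, and zero on the boundary. By the Riesz decomposition [Ransford (1995)],

$$
\omega(z)=\beta\int_IG(z,x)\,\nu(dx)
$$

for some $\beta>0$ and some probability measure $\nu$ on $I$.

For each $k$ choose $x_{k1},\dots,x_{kk}\in I$ so that their empirical distributions converge weakly to $\nu$. Then

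$$
\frac\beta k\sum_jG(0,x_{kj})\to1-\gamma(\lambda),\qquad \liminf_{k\to\infty}\ \inf_{p\in I}\frac\beta k\sum_jG(p,x_{kj})\ge1 .
$$

To see the second statement, replace $G$ by $\min(G,A)$. This kernel is continuous on $I\times I$, so its averages converge uniformly in $p$. Then let $A\to\infty$ and apply Dini's theorem.

The function $H_k(z)=\prod_j\varphi_{x_{kj}}(z)/\varphi_{x_{kj}}(0)$ equals one at $0$. With $k=\lceil(\beta/2)\log n\rceil$, the last display gives

$$
\sup_I|H_k|\le n^{-\gamma(\lambda)/2+o(1)},\qquad \sup_{D_0}|H_k|\le n^{\{1-\gamma(\lambda)\}/2+o(1)} .
$$

Let $h(z)=\{1-H_k(z)\}/z-1$ on $D_0$ and $h=0$ on the rest of $D$. This function is holomorphic. The maximum principle on a small disk about $0$ gives $\sup_D|h|\le C_\lambda\sup_{D_0}|H_k|$. On $I$, it differs from $(1-p)/p$ by at most $\sup_I|H_k|/a$. Lemmas 3.2 and 2.1 now yield $R_n\le n^{-\gamma(\lambda)+o(1)}$. Let $\lambda\downarrow1$ and use Lemma 3.1(b). ∎

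### 3.3. The lower bound

Let $w^-$ be the word $w$ without its last letter. Put $d(w)=\rho(w^-)-\rho(w)$ and $d(\emptyset)=1-\rho(\emptyset)$. The possible records are the words with $d(w)>0$, and a record of type $(s,f)$ has probability $Q_p(w)=d(w)p^s(1-p)^f$.

Let $\nu_0$ be the uniform distribution on $I$, and let $\bar Q(w)=\int pQ_p(w)\,\nu_0(dp)$. For a finitely supported real function $g$ of the record, define the polynomial $F_g(z)=\sum_wg(w)Q_z(w)$. Finally, let

$$
\mathcal E(M)=\inf\Big\{\sup_{p\in I}|1-pF_g(p)|:\ \sum_wg(w)^2\bar Q(w)\le M^2\Big\}.
$$

**Lemma 3.3.** *For every rule that stops almost surely and every $M>0$, we have $R_n\ge c_0\min\{\mathcal E(M)^2,M^2/n\}$, where $c_0>0$ is an absolute constant.*

*Proof.* Assume that $\mathcal E(M)>0$. The functions $1-pF_g(p)$ in the definition form a convex subset of $C(I)$ at distance $\mathcal E(M)$ from zero. By the Hahn–Banach theorem, there is a signed measure $\nu$ with $|\nu|(I)\le1$ that gives each of them integral at least $\mathcal E(M)$. Put $Q_\nu(w)=\int pQ_p(w)\,\nu(dp)$. Optimizing over $g$ gives

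$$
\nu(I)-M\Big\{\sum_wQ_\nu(w)^2/\bar Q(w)\Big\}^{1/2}\ge\mathcal E(M).
$$

Multiplying $\nu$ by a constant in $(0,1]$, we obtain

$$
\nu(I)=\Delta:=\min\{\mathcal E(M),M/\sqrt n\},\qquad \sum_wQ_\nu(w)^2/\bar Q(w)\le1/n .
$$

Let $\nu_1=(\nu_0+|\nu|)/\{1+|\nu|(I)\}$. Take $c=1$ and consider the two populations

$$
\operatorname{pr}_\pm(Y=1,P\in dp)=(\nu_1/2\pm\nu/4)(dp),\qquad \operatorname{pr}_\pm(Y=0,P\in dp)=(\nu_1/2\mp\nu/4)(dp).
$$

Each of these measures is at least $\nu_0/4$. The two populations have means $1/2\pm\Delta/4$ and the same value of $\operatorname{pr}(\delta_0=0)$. The probabilities of observing $(\delta_0=1,Y=y,w)$ differ by $|Q_\nu(w)|/2$, and both are at least $\bar Q(w)/4$. The $\chi^2$ divergence is therefore at most $2/n$ for one unit and at most $e^2-1$ for the sample. Under this bound, Le Cam's two-point inequality [Tsybakov (2009), Theorem 2.2] gives $R_n\ge c_0\Delta^2$. ∎

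*Proof of the lower bound in Theorem 3.1.* Only the case $\gamma<1$ remains. Let $w$ have type $(s,f)$ and length $t$, and let $p^*$ attain $m(s,f)$. The interval $\{(tp^*+x)/(t+1):x\in I\}$ has $\nu_0$-measure $1/(t+1)$, and $p^s(1-p)^f\ge m(s,f)/e$ on it. Hence

$$
\bar Q(w)\ge\frac{a\,d(w)\,m(s,f)}{e\,(t+1)}.
$$

For nonempty $w$ we have $d(w)\le\rho(w^-)$. Appending a letter multiplies $m$ by at least $\min(a,1-b)$. It follows that

$$
\sum_w\frac{|Q_z(w)|^2}{\bar Q(w)}\le C+C(|z|^2+|1-z|^2)\sum_{s,f}(s+f+2)\frac{N(s,f)|z|^{2s}|1-z|^{2f}}{m(s,f)}. \tag{3.4}
$$

If $\Lambda(z_0)<1$, there are $u>|z_0|^2$ and $v>|1-z_0|^2$ with $L(u,v)<1$, so (3.4) is bounded near $z_0$. It is therefore bounded on the compact set $\{\Lambda\le\lambda\}$ for every $\lambda<1$.

Fix $\lambda<1$ so close to one that $\lambda>\max(\eta,\Lambda_*)$ and $\gamma(\lambda)<1$. Let $M\ge1$, let $g$ be admissible in $\mathcal E(M)$, and put $H(z)=1-zF_g(z)$. By the Cauchy–Schwarz inequality, $|H|\le C_\lambda M$ on $\{\Lambda\le\lambda\}$. Since $\log|H|$ is subharmonic, stopping the Brownian motion at $\min(T_\lambda,T_I)$ gives the two-constants inequality

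$$
0=\log|H(0)|\le\{1-\gamma(\lambda)\}\log\sup_I|H|+\gamma(\lambda)\log(C_\lambda M).
$$

Thus $\mathcal E(M)\ge(C_\lambda M)^{-\gamma(\lambda)/\{1-\gamma(\lambda)\}}$. Lemma 3.3 with $M=n^{\{1-\gamma(\lambda)\}/2}$ shows that $n^{\gamma(\lambda)}R_n$ is bounded away from zero. Letting $\lambda\uparrow1$ and using Lemma 3.1 completes the proof of Theorem 3.1. ∎

**Remark 3.1.** Order $\log n$ waves are necessary and sufficient. If $\tau\le k$, then $1-pF_g(p)$ is a polynomial of degree at most $k+1$ that equals one at $0$. Chebyshev's extremal property and Lemma 3.3, with $M=\sqrt n$, give

$$
R_n\ge c_0\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^{2k+2}.
$$

In particular, no experiment with a fixed number of phases is uniformly consistent under (2.1). Conversely, under (C1), all follow-up ends within $C\log n$ waves with probability at least $1-1/n$. Stopping there changes the risk by at most $1/n$.

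**Remark 3.2.** The estimators use neither covariates nor the answers given at later interviews. The lower bounds remain valid when these are observed, provided the model allows the covariates to be constant and the later answers to repeat $Y$.

## 4. Use of common retention rules

### 4.1. Nested multiphase sampling

The direct extension of the two-phase experiment draws each phase from the respondents of the preceding phase. Then $\rho(w)=1$ if $w$ contains no zero, and $\rho(w)=0$ otherwise.

**Corollary 4.1.** *For nested sampling with any number of phases allowed, $R_n=n^{-\gamma+o(1)}$ with*

$$
\gamma=\frac{\int_0^aq(x)^{-1/2}\,dx}{\int_{-\sqrt b}^aq(x)^{-1/2}\,dx}<1,\qquad q(x)=(a-x)(b-x)(1-x)(b-ax).
$$

*As $b\uparrow1$, the exponent tends to $(4/\pi)\arctan\sqrt a$.*

*Proof.* Here $\Lambda(z)=|z|^2/b$. The reflection of $I$ in the circle $|z|=\sqrt b$ is $I'=[1,b/a]$. Let $v$ be harmonic on the Riemann sphere minus $I\cup I'$, with $v=0$ on $I$ and $v=2$ on $I'$. By symmetry $v=1$ on the circle, so $\gamma=v(0)$.

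The Schwarz–Christoffel integral of $q^{-1/2}$ maps the upper half-plane onto a rectangle and sends $I$ and $I'$ to opposite sides. In that coordinate $v$ is linear. Hence, for real $x<a$, $v(x)$ is proportional to $\int_x^aq^{-1/2}$, and $v(-\sqrt b)=1$ gives the formula.

At $b=1$, the substitution $t=(1-a)(1+x)/\{(1+a)(1-x)\}$ turns the integrand into a multiple of $(1-t^2)^{-1/2}$. The ratio becomes $(2/\pi)\arccos\{(1-a)/(1+a)\}=(4/\pi)\arctan\sqrt a$. ∎

### 4.2. Dropping a unit after consecutive refusals

Panels often tolerate isolated refusals. Let $\rho(w)=1$ if $w$ contains no run of $r$ zeros, and $\rho(w)=0$ otherwise.

**Theorem 4.1.** *Under this rule, $R_n\asymp n^{-1}$ if and only if*

$$
a\ge\frac{4r}{(r+1)^2}. \tag{4.1}
$$

*When* (4.1) *holds, an exact weight exists. When it fails, $R_n=n^{-\gamma+o(1)}$ with $0<\gamma<1$.*

*Proof.* Put $\sigma=\sqrt{1-a}$ and $r_*=(1+\sigma)/(1-\sigma)$. Condition (4.1) is equivalent to $r\ge r_*$.

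*The case $r<r_*$.* A retained word consists of blocks $0^j1$ with $j<r$, followed by fewer than $r$ zeros. Hence $\sum_{s,f}N(s,f)u^sv^f$ converges whenever $\Phi=u\sum_{j<r}v^j<1$. For $x\in[0,a]$, take $u=x^2/a$ and $v=(1-x)^2/\sigma^2$. If $\Phi<1$, the series also converges at slightly larger arguments, and $m(s,f)\ge a^s\sigma^{2f}$ gives $\Lambda(x)<1$. By Theorem 3.1, it suffices to show that $\Phi<1$ on $[0,a]$.

This is clear at $x=0$. For $x>0$, write $1-x=\sigma e^y$, so that $v=e^{2y}$ and $e^y\ge\sigma$. If $y=0$, then $\Phi=r/r_*<1$. Otherwise, the identity $u+v-1=(e^y-\sigma)^2/a$ gives

$$
a(1-v)(\Phi-1)=(e^y-\sigma)^2-x^2e^{2ry}.
$$

Apply the increasing map $t\mapsto(t-1)/(t+1)$ to $(e^y-\sigma)/x$ and to $e^{ry}$. The right side then has the sign of

$$
r_*\tanh(y/2)-\tanh(ry/2).
$$

Since $|\tanh(rt)|\le r|\tanh t|$, this is the sign of $y$. The factor $1-v$ has the opposite sign, so $\Phi<1$.

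*The case $r\ge r_*$.* We construct the weight directly, so as to include equality. Let $G_1,G_2,\dots$ be the numbers of zeros preceding the successive ones in $\delta_1,\delta_2,\dots$. They are independent and geometric under $\operatorname{pr}_p$. Define

$$
\xi_i=\frac{\sigma^{-G_i}\mathbf 1\{G_i<r\}}{\sqrt{ra}},\qquad U(z)=\frac{z}{\sqrt{ra}}\sum_{j<r}\Big(\frac{1-z}{\sigma}\Big)^j,
$$

so that $E_p\xi_i=U(p)$. For $p\in I$, write $1-p=\sigma^2t$ with $0<t\le1$. Then

$$
ra\,(1-E_p\xi_i^2)=a\sum_{j=1}^{r-1}(1-t^j)-\sigma^2(1-t^r)\ge\Big\{\frac{a(r-1)}2-\sigma^2\Big\}(1-t^r)\ge0 .
$$

Here we used $1-t^j\ge(j/r)(1-t^r)$ and $a(r_*-1)/2=\sigma(1+\sigma)$. The variables

$$
Z_{k,j}=\xi_1\cdots\xi_k\,\mathbf 1\{G_{k+1}=\dots=G_{k+j}=0\}
$$

are functions of the record, with $E_pZ_{k,j}=p^jU(p)^k$ and $\|Z_{k,j}\|\le1$. For $\zeta$ in a bounded subset of $\{|U|>1\}$, formula (3.3) therefore gives a statistic with

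$$
E_pg_\zeta=\frac1{\zeta-p}\quad(p\in I),\qquad \|g_\zeta\|\le\frac{C}{|U(\zeta)|-1}. \tag{4.2}
$$

The point $x_0=1-\sigma$ lies in $(0,a)$, and $U(x_0)=(r/r_*)^{1/2}\ge1$. Let $\beta(\zeta-x_0)^h$ be the first nonconstant term in the Taylor expansion of $U$ at $x_0$. Choose $\phi\in(0,\pi)$ with $\beta\cos(h\phi)>0$. On a short segment leaving $x_0$ in the direction $e^{i\phi}$, we have $|U(\zeta)|-1\ge|\zeta-x_0|^h/C$.

The open set $\{|U|>1\}$ is connected, by the maximum principle. It is symmetric about the real axis, so its part in the upper half-plane is also connected. Continue the segment within this part until it ends at a large positive real number. The path and its mirror image form a closed curve $\Gamma$ that meets the real axis only at those two endpoints. Suitably oriented, it winds once about $I$ and does not wind about $0$.

Let $J$ be the Taylor polynomial of $1/z$ at $x_0$ of degree $h$. By (4.2), $\{1/\zeta-J(\zeta)\}g_\zeta$ is bounded in norm on $\Gamma\setminus\{x_0\}$. By Cauchy's formula,

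$$
\frac1{2\pi i}\int_\Gamma\{1/\zeta-J(\zeta)\}\,g_\zeta\,d\zeta
$$

has mean $1/p-J(p)$ on $I$. Add the finite combination of the $Z_{0,j}$ whose mean is $J(p)-1$, and take the real part. The result is an exact weight. ∎

**Remark 4.1.** For $r=2$ and $a\ge8/9$, the weight has a closed form. Let $\xi_i$ equal $3/4$, $9/4$ or $0$ according as $G_i=0$, $G_i=1$ or $G_i\ge2$. Then $E_p\xi_i=1-(3p/2-1)^2$, and $E_p\xi_i^2\le1$ for $p\ge8/9$. The generating function of the Catalan numbers shows that

$$
1+W=\frac34\sum_{k\ge0}\frac{1}{(k+1)4^k}\binom{2k}{k}\,\xi_1\cdots\xi_k
$$

has mean $3/(2+|3p-2|)$, and its norm is at most $3/2$. This mean equals $1/p$ for $p\ge2/3$ but stays bounded as $p\to0$. The change of branch is how a rule that never observes a long run of refusals can still estimate $1/p$ without bias on $I$.

### 4.3. Random loss of units

Suppose that follow-up ends with known probability $\epsilon_1\in[0,1)$ after each interview and with known probability $\epsilon_0\in(0,1]$ after each refusal. Then $\rho(w)=(1-\epsilon_1)^s(1-\epsilon_0)^f$, and (C1) and (C2) hold.

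**Corollary 4.2.** *Whatever the value of $\epsilon_1$, we have $R_n\asymp n^{-1}$ if $\epsilon_0<a$, and $R_n=n^{-\gamma+o(1)}$ with $\gamma<1$ if $\epsilon_0>a$.*

*Proof.* The words $0^f$ give $\Lambda(0)\ge(1-\epsilon_0)/(1-a)$, which proves the first claim. For real $x$, the binomial theorem gives $\Lambda(x)\le x^2/a+(1-\epsilon_0)(1-x)^2/(1-a)$. This bound is convex. When $\epsilon_0>a$, it is below one at both $0$ and $a$, so $\Lambda_*<1$. ∎

Table 1 evaluates the formulas of Corollary 4.1 and Theorem 4.1. The required tolerance is about $4/a$ consecutive refusals when $a$ is small.

**Table 1.** *Nested exponent and retention threshold.*

| Smallest follow-up propensity $a$ | 0.75 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|
| Exponent $\gamma$ for nested sampling, $b\uparrow1$ | 0.91 | 0.78 | 0.59 | 0.39 |
| Smallest $r$ with $R_n\asymp n^{-1}$ | 3 | 6 | 14 | 38 |

## 5. Optimal recontact design

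### 5.1. The minimax constant

We now allow the surveyor to choose which respondent to contact next, and when to stop, using all the data collected so far, including the values of $Y$. For a positive integer $k$, let $\mathcal D_k$ be the class of such designs in which, for every population, the expected number of completed reinterviews is at most $k$ times the expected number of first-phase respondents. The two-phase experiment belongs to $\mathcal D_1$.

The *inverse design* contacts each respondent until $k$ reinterviews are completed and takes $W$ to be the number of refusals divided by $k$. This is inverse binomial sampling [Haldane (1945)] within each unit. It satisfies $E_pW=(1-p)/p$ and $\operatorname{var}_pW=(1-p)/(kp^2)$.

**Theorem 5.1.** *Let $\pi_*=\pi_{\bar c}(a)$. Then*

$$
\lim_{n\to\infty}\ n\inf_{\mathcal D_k}\inf_{\hat\theta}\sup E(\hat\theta-\theta)^2=V_k:=\frac14\Big\{\frac1{\pi_*}+\frac{\bar c\,(1-\pi_*)}{ka}\Big\}.
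$$

*The limit is attained by the inverse design with the estimator* (2.2), *which requires no knowledge of $a$, $b$ or $\bar c$.*

*Proof.* Under the inverse design $W\ge0$, so (2.4) always holds. The fourth moment of $W$ is uniformly bounded. By (2.3), the second term of (2.4) therefore has mean square $O(n^{-2})$, uniformly over the model. Given $(Y,P)$, the variable $\delta_0(1+cW)$ has mean one and variance $\{1-\pi_c(P)\}\{1/\pi_c(P)+c/(kP)\}$. Thus

$$
\operatorname{var}\psi\le\operatorname{var}Y+\Big(\frac1{\pi_*}+\frac{\bar c}{ka}\Big)\operatorname{pr}(\delta_0=0)\operatorname{var}(Y\mid\delta_0=0)\le V_k,
$$

because both variances are at most $1/4$ and $\operatorname{pr}(\delta_0=0)\le1-\pi_*$.

For the lower bound, take $c=\bar c$, fix $p_0\in(a,b)$ and $\beta\in\mathbb R$, and write $\pi_0=\pi_{\bar c}(p_0)$. For $|h|\le\varepsilon$, let $Y$ be binary with

$$
\operatorname{pr}(Y=1)=(1+h)/2,\qquad \operatorname{logit}P=\operatorname{logit}p_0-\beta h(2Y-1).
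$$

The first phase has Fisher information $n[\pi_0\{1-\beta(1-\pi_0)\}^2+O(\varepsilon)]$ about $h$.

The design's choices contribute no factor depending on $h$ to the likelihood. Each recontact adds a martingale increment $\pm\beta(\delta-P)$ to the score, and the expected number of recontacts is at most $kn/a$. By optional stopping, the follow-up adds information

$$
\beta^2E\sum P(1-P)=\beta^2E\sum\delta(1-P)\le nk\beta^2\{\pi_0(1-p_0)+O(\varepsilon)\},
$$

where the sums run over all recontacts.

The van Trees inequality [Gill and Levit (1995)] bounds the maximum risk for $\theta=(1+h)/2$ below by $1/\{4(\mathcal I+C_\varepsilon)\}$. Here $\mathcal I$ is the largest Fisher information over $|h|\le\varepsilon$, and $C_\varepsilon$ is the information of a smooth prior on that interval. Letting $n\to\infty$ and then $\varepsilon\to0$ bounds the lower limit in the theorem below by

$$
\frac1{4\pi_0\,[\{1-\beta(1-\pi_0)\}^2+k\beta^2(1-p_0)]}.
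$$

The maximum over $\beta$ is

$$
\frac1{4\pi_0}\Big\{1+\frac{(1-\pi_0)^2}{k(1-p_0)}\Big\}=\frac14\Big\{\frac1{\pi_0}+\frac{\bar c\,(1-\pi_0)}{kp_0}\Big\}.
$$

Now let $p_0\downarrow a$. ∎

For $k=1$, the mean of the nonrespondents is estimated by the mean of the respondents, each weighted by the number of times that he or she refuses before answering again. When $c\ge1$, the expected number of recontacts is $nE\{\pi_c(P)/P\}\le n$.

**Remark 5.1.** This estimator does not need independent waves. Suppose that, given the unit's traits, a respondent's follow-up is the continuation of a stationary ergodic binary process with mean $P$, conditioned to equal one at time zero. By Kac (1947), the mean return time to one is $1/P$, so $W$ still has conditional mean $(1-P)/P$. The estimator remains consistent. The normal limit in Lemma 2.1 holds whenever $E(\delta_0W^2)<\infty$.

### 5.2. Unknown wave effects

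Response rates may change from wave to wave. We therefore replace the second part of (2.1) by

$$
\operatorname{pr}(\delta_t=1\mid Y,P)=p_t=\frac{\alpha_tP}{\alpha_tP+1-P}, \tag{5.1}
$$

where $\alpha_1=1$ and $\alpha_2,\alpha_3,\dots$ are arbitrary unknown numbers in a known interval $[1/\bar\alpha,\bar\alpha]$. Let $T$ be the wave of a respondent's first reinterview.

**Theorem 5.2.** *Under* (5.1), *suppose that each respondent is contacted in waves $1,\dots,T+1$. Then some estimator has mean squared error at most $C/n$, uniformly over $c$, the sequence $(\alpha_t)$ and the law of $(Y,P)$.*

*Proof.* Put $W=\sum_{t<T}\alpha_t$. Since $\alpha_t(1-p_t)=p_t(1-P)/P$,

$$
E(W\mid Y,P)=\sum_t\alpha_t(1-p_t)\operatorname{pr}(T\ge t\mid P)=\frac{1-P}{P}.
$$

All the $p_t$ lie in a fixed compact subinterval of $(0,1)$, so $W$ has a uniformly bounded second moment. It remains to estimate the $\alpha_t$, which we do by the pairwise comparison of Rasch (1960). Let

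$$
A_t=\operatorname{pr}(\delta_0=1,T=t,\delta_{t+1}=0),\quad A_t'=\operatorname{pr}(\delta_0=1,T=t+1),\quad O_t=\operatorname{pr}(\delta_0=1,T\ge t),
$$

and let hats denote sample proportions. Then $A_t'/A_t=\alpha_{t+1}/\alpha_t$, because this ratio holds conditionally on $P$. Both $A_t$ and $A_t'$ are at least $O_t/C$, and $O_t$ decreases geometrically.

Estimate $\log(\alpha_{t+1}/\alpha_t)$ by $\log(\hat A_t'/\hat A_t)$ truncated to $[-2\log\bar\alpha,2\log\bar\alpha]$, or by zero if either count vanishes. The error is at most $C(|\hat A_t/A_t-1|+|\hat A_t'/A_t'-1|)$, so its $L^2$ norm is at most $C(nO_t)^{-1/2}$. Summing, exponentiating and truncating gives $\hat\alpha_t\in[1/\bar\alpha,\bar\alpha]$ with $L^2$ error at most $Ct(nO_t)^{-1/2}$.

Use (2.2) with the weight $\sum_{t<T}\hat\alpha_t$. Compared with $W$, this changes $\hat S$ and $\hat S_y$ by at most

$$
\sum_t|\hat\alpha_t-\alpha_t|\,\hat O_t\le\sum_t\big(O_t|\hat\alpha_t-\alpha_t|+\bar\alpha\,|\hat O_t-O_t|\big).
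$$

The $L^2$ norm of the right side is at most $C\sum_tt\,(O_t/n)^{1/2}\le Cn^{-1/2}$. The result follows from (2.3). ∎

## 6. Concluding remarks

Recontacting respondents can correct for selection on an unobserved trait without a surrogate, an instrument or any interview with a first-phase nonrespondent. The attainable accuracy depends on how the survey treats respondents who later refuse. Dropping them at once always costs a power of $n$. Keeping them through about $4/a$ consecutive refusals restores the parametric rate, and following them until they answer is asymptotically minimax.

The analysis assumes that the same propensity governs recruitment and follow-up, up to shifts in the log odds. Follow-up data from respondents cannot verify this, and the model excludes units that would never respond. The weights in Sections 3 and 4 also use the bounds $a$ and $b$, and rates slower than $n^{-1}$ are determined only up to a factor $n^{o(1)}$. Extensions to complex sampling designs, and to propensities that change as a result of being interviewed, remain open.

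## References

Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. *Biometrika* **77** 617–624.

Chen, S. and Kim, J.-K. (2014). Two-phase sampling experiment for propensity score estimation in self-selected samples. *Ann. Appl. Stat.* **8** 1492–1515.

DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* **30** 80–101.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Girshick, M. A., Mosteller, F. and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.* **17** 13–23.

Greenshtein, E. and Itskov, T. (2013). Deconvolution with application to estimation of sampling probabilities and the Horvitz–Thompson estimator. arXiv:1309.2136.

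Greenshtein, E. and Ritov, Y. (2021). Generalized maximum likelihood estimation of the mean of parameters of mixtures, with applications to sampling and to observational studies. arXiv:2107.09296.

Groves, R. M., Singer, E. and Corning, A. (2000). Leverage-saliency theory of survey participation. *Public Opin. Q.* **64** 299–308.

Gupta, M. K. (1967). Unbiased estimate for $1/p$. *Ann. Inst. Statist. Math.* **19** 413–416.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* **33** 222–225.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* **53** 1002–1010.

Kim, J. K. and Im, J. (2014). Propensity score adjustment with several follow-ups. *Biometrika* **101** 439–448.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Miao, W., Li, X. and Sun, B. (2021). A stableness of resistance model for nonresponse adjustment with callback data. arXiv:2112.02822.

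Peress, M. (2010). Correcting for survey nonresponse using variable response propensity. *J. Amer. Statist. Assoc.* **105** 1418–1430.

Politz, A. and Simmons, W. (1949). An attempt to get the "not at homes" into the sample without callbacks. *J. Amer. Statist. Assoc.* **44** 9–16.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Potthoff, R. F., Manton, K. G. and Woodbury, M. A. (1993). Correcting for nonavailability bias in surveys by weighting based on number of callbacks. *J. Amer. Statist. Assoc.* **88** 1197–1207.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge Univ. Press.

Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests.* Danish Institute for Educational Research.

Sinha, B. K. and Bose, A. (1985). Unbiased sequential estimation of $1/p$: Settlement of a conjecture. *Ann. Inst. Statist. Math.* **37** 455–460.

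Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain.* Amer. Math. Soc.
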